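# Persistent Errors and Collapsing Odds in Population Monte Carlo Model Selection with Shrinking Kernels

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the Population Monte Carlo (PMC) algorithm of Hong, Bugallo, and Djurić, the Gaussian kernel of the currently selected model is narrowed at each iteration, while the other kernels relax toward their initial widths. We ask what this feedback does when the number of particles $N$ is fixed and the iterations continue. For bounded, compactly supported posteriors with a unique maximum *a posteriori* (MAP) model, we prove that a wrong model is selected with positive long-run frequency for every $N$. This frequency has exact order $1/\log N$. When the MAP model has a strongly log-concave posterior and $N$ is large, the algorithm tunes itself to a critical state, described by an explicit balance condition. The condition has a single solution for a spherical Gaussian truncated to a large set. In the critical state, the odds reported for the MAP model at typical iterations are at most $e+o(1)$ if its parameter is scalar, whatever the true odds are. In any dimension, for a fixed posterior shape with an interior mode, the reported odds tend to one as the true odds tend to infinity.**

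***Index Terms*—Adaptive importance sampling, mean shift, model selection, Population Monte Carlo (PMC), stochastic approximation.**

## I. Introduction

BAYESIAN model selection requires one integral for each candidate model, and these integrals are usually estimated by simulation. PMC [1] estimates them by importance sampling (IS), with proposals adapted from one iteration to the next. Hong, Bugallo, and Djurić [2] built on it a sampler for the model order and the parameters together. In their scheme, the outcome of the selection controls the proposals. The kernel of the winning model shrinks so that it can explore locally, and the kernels of the losing models recover their width. The intention is that the selected order settles and the estimates are then refined.

The convergence results in [2] and [3] fix the iteration and let $N$ grow. Results for a growing number of iterations use increasing sample sizes [4], a convergent sampling policy [5], or a defensive mixture component [6]. In [7], a lower bound on the proposal covariance is imposed to keep the variance finite. These results do not cover a kernel whose width is driven toward zero by the decisions of the sampler.

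For a single IS estimate, the required sample size was related to the Kullback–Leibler divergence in [8]. It has recently been shown in [9] that the estimate is consistent if and only if the weight of a draw from the target, divided by $N$, tends to zero in probability. Rates for a fixed proposal with unbounded weights are given in [10], and the breakdown of the law of large numbers for sums of random exponentials is described in [11]. These works tell us when a narrow kernel fails. To understand the feedback in [2], we need to know what the failed estimate does next, including events of probability of order $1/\log N$.

In this paper, we determine that behavior. A kernel of variance $V$ sees only a ball of radius $R=\sqrt{2V\log N}$, so each win reduces the posterior mass that the winner can claim. Its center follows the mean shift iteration [12], [13] on this ball. With probability of order $V$, one particle near the boundary displaces the center, which may cause a short run of wrong selections. We compute the resulting error rate in the form $V\Lambda(R)$. Since $V$ is itself a running average of the errors, the algorithm settles where $\Lambda(R)$ crosses one. The order $1/\log N$ is proved for bounded, compactly supported posteriors, and the balance condition under strong log-concavity. To our knowledge, neither has been obtained before.

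Section II specifies the algorithm and the assumptions. Section III states the results, and Section IV works out the Gaussian case. The general proofs are in the appendices.

## II. Formulation of the Problem

There are $K\ge2$ models. Write $f_k(\theta)=p(k,\theta|\mathbf y)$ for $\theta\in\mathbb R^{d_k}$, and $p_k=\int f_k$. We assume throughout that
$$p_1>p_2\ge\dots\ge p_K,\qquad p_2>0.$$
Model 1 is thus the MAP model, and its true odds are $\beta^*=p_1/p_2$. We drop the index 1 from $f_1$, $d_1$, and the set $S_1$ below. The following assumptions are used as indicated.

- **A1.** Each $f_k$ is bounded and vanishes outside a compact convex set $S_k$, and $d\ge1$.
- **A2.** $S$ has nonempty interior, and $f$ is positive and continuous on $S$.
- **A3.** $\log f$ is strongly concave on $S$.

Assumption A1 allows multimodal posteriors on bounded ranges of frequencies or angles. It also allows rival models with no parameters.

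Each model has a center $m_k^t\in S_k$ and a variance $v_k^t$. After a linear change of coordinates, its initial kernel covariance is the identity, so $v_k^1=1$. Let $\varphi_v$ be the density of $\mathcal N(0,v\mathbf I)$, and let $\mathcal F_t$ contain everything that precedes the draws of iteration $t$.

**TABLE I. One iteration of the algorithm of [2]**

1. Independently for $i=1,\dots,N$, draw a model $k^i$ with probabilities $a_{i1},\dots,a_{iK}$. With $k=k^i$, draw $\theta^i\sim\mathcal N(m_k^t,v_k^t\mathbf I)$ and set
$$w^i=\frac{f_k(\theta^i)}{Na_{ik}\,\varphi_{v_k^t}(\theta^i-m_k^t)}.$$
2. Compute $Z_k^t=\sum_{i:k^i=k}w^i$ and select $\hat k_t\in\arg\max_kZ_k^t$.
3. Set $m_k^{t+1}=\sum_{i:k^i=k}w^i\theta^i/Z_k^t$, keeping the old center if $Z_k^t=0$.
4. With $\gamma_t=c/(t+c)$, set
$$v_k^{t+1}=(1-\gamma_t)v_k^t+\gamma_t\mathbf 1\{\hat k_t\ne k\}.\tag{1}$$

Rule (1) is [2, (19)–(20)]. We fix $c\ge1$; the experiments in [2] use $c=1$. The numbers $a_{ik}$ form a row of one of the model transition matrices, chosen through resampling and the adapted mixture weights. We assume only that they are $\mathcal F_t$-measurable and at least some constant $a>0$. All our bounds are uniform over such choices.

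The quantities of interest are the error indicator, the error frequency, and the reported odds:
$$I_t=\mathbf 1\{\hat k_t\ne1\},\qquad \bar I_t=\frac1t\sum_{s\le t}I_s,\qquad \hat\beta_t=\frac{Z_1^t}{\max_{k\ge2}Z_k^t}.$$
We also write $m_t=m_1^t$, $V_t=v_1^t$, and $R_t=\sqrt{2V_t\log N}$.

Summing $cI_s=(s+c)V_{s+1}-sV_s$ gives
$$\bar I_t=\frac1cV_{t+1}+\Big(1-\frac1c\Big)\frac1t\sum_{s\le t}V_{s+1}+O(1/t).\tag{2}$$
The increments of $V_t$ tend to zero, so its limit points form an interval. By (2), *every limit point of $\bar I_t$ is a limit point of $V_t$.*

## III. Long-Run Behavior of the Algorithm

### A. Frequency of Wrong Selections

Let $B(m,R)$ denote a closed ball, and put $M(m,R)=\int_{B(m,R)}f$. Define
$$r_-=\sup\{R:\max_{m\in S}M(m,R)<p_2\},\qquad r_+=\inf\{R:\min_{m\in S}M(m,R)>p_2\}.$$
Under A1, $0<r_-\le r_+\le\operatorname{diam}S$.

*Theorem 1:* Assume A1, and let $0<\varepsilon<r_-$.

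a) For every $N\ge1$, there is $\kappa_N>0$ such that $\liminf_t\bar I_t\ge\kappa_N$ almost surely.

b) For all sufficiently large $N$, almost surely, every limit point of $R_t$ and of $\sqrt{2\bar I_t\log N}$ lies in $[r_--\varepsilon,r_++\varepsilon]$.

c) With probability tending to one as $N\to\infty$, the time $\tau$ of the first wrong selection satisfies
$$\frac{2\Gamma(1+c)\log N}{(r_++\varepsilon)^2}\le\tau^c\le\frac{2\Gamma(1+c)\log N}{(r_--\varepsilon)^2}.$$

*Proof:* See Appendix A. ■

For $c=1$, a run of $t$ iterations without error therefore needs exponentially many particles in $t$.

### B. One Iteration with a Narrow Kernel

Under A2, the mean shift map
$$T_Rm=\frac1{M(m,R)}\int_{B(m,R)}\theta f(\theta)\,d\theta$$
sends $S$ into $S$ and is jointly continuous in $(m,R)$. Let $\mathcal H$ be surface measure, or counting measure if $d=1$. Define the *jump measure* by
$$\nu^+_{m,R}(g)=\frac1{R\,M(m,R)}\int_{\partial B(m,R)\cap S}f(\theta)\int_0^1g\big(T_Rm+y(\theta-T_Rm)\big)\frac{dy}{y^2}\,\mathcal H(d\theta).\tag{3}$$
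Define $\nu^-_{m,R}$ in the same way with the interior of $S$ in place of $S$. Both measures are finite outside every neighborhood of $T_Rm$. They coincide unless the sphere meets $\partial S$ in a set of positive $\mathcal H$-measure.

*Theorem 2:* Assume A1 and A2. Consider any sequence of states in which $N\to\infty$, the center $m$ of model 1 tends to $m_0$, and its variance $V$ satisfies $R=\sqrt{2V\log N}\to R_0\in(0,\infty)$. Let $m'$ be the next center. If $g\ge0$ is continuous on $S$ and vanishes near $T_{R_0}m_0$, then
$$\nu^-_{m_0,R_0}(g)\le\liminf\frac{E\,g(m')}V\le\limsup\frac{E\,g(m')}V\le\nu^+_{m_0,R_0}(g).$$

*Proof:* See Appendix B. ■

By compactness, for every $\eta>0$ and every compact range of positive $R$, there is a constant $C$ such that, for large $N$,
$$\sup_{m\in S}P(|m'-T_Rm|>\eta)\le CV.\tag{4}$$

### C. The Critical Radius

The deterministic iteration is described by the function
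$$F_R(m)=\int(R^2-|\theta-m|^2)_+f(\theta)\,d\theta.$$
Its ascent property below is classical [13].

*Lemma 1:* Assume A1–A3. The map $T_R$ has a unique fixed point $\mu_R\in S$. This point maximizes $F_R$ and is continuous in $R$. Moreover, $F_R(T_Rm)\ge F_R(m)$, and $T_R^jm\to\mu_R$ as $j\to\infty$, uniformly in $m\in S$ and locally uniformly in $R>0$.

*Proof:* See Appendix C. ■

Put $M_R=M(\mu_R,R)$. One might expect the kernel to shrink until $M_R=p_2$, where the two leading models tie. However, jumps have probability of order $V$, which is also the order of the error frequency, so they cannot be neglected.

A jump to $m$ is followed by a deterministic return to $\mu_R$. The number of iterations lost on the way is counted by
$$n_R^-(m)=\#\{j\ge0:M(T_R^jm,R)<p_2\},$$
$$n_R^+(m)=\#\{j\ge0:M(T_R^jm,R)\le p_2\}.$$
We define
$$\Lambda^\pm(R)=\nu^\pm_{\mu_R,R}(n_R^\pm),\tag{5}$$
except that $\Lambda^+(R)=\infty$ if $M_R\le p_2$, and $\Lambda^-(R)=\infty$ if $M_R<p_2$. The two versions differ only in their treatment of boundary cases. The set of *critical radii* is
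$$\mathcal C=\{R>0:\Lambda^-(R)\le1\le\Lambda^+(R)\}.$$

*Theorem 3:* Assume A1–A3. Then $\mathcal C$ is nonempty. For every $\varepsilon>0$ and all sufficiently large $N$, the following hold almost surely.

a) Every limit point of $R_t$ and of $\sqrt{2\bar I_t\log N}$ is within $\varepsilon$ of $\mathcal C$.

b) Outside a set of iterations of upper density at most $\varepsilon$,
$$|m_t-\mu_{R_t}|+|Z_1^t-M_{R_t}|+\sum_{k\ge2}|Z_k^t-p_k|\le\varepsilon.\tag{6}$$

*Proof:* See Appendix C. ■

Thus the rivals are evaluated correctly, while the MAP model receives only the mass of a critical ball. Its parameter estimate is close to $\mu_{R_t}$, which minimizes the posterior expectation of the truncated loss $\min(|\theta-m|^2,R_t^2)$.

### D. The Reported Odds

Let $\beta(R)=M_R/p_2$. By Theorem 3, for large $N$ and all but an arbitrarily small fraction of iterations, $\hat\beta_t$ is arbitrarily close to $\{\beta(R):R\in\mathcal C\}$.

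*Theorem 4:* Assume A1–A3. Every $R\in\mathcal C$ satisfies $\beta(R)\ge1$. In addition, the following hold.

a) If $d=1$, then $\beta(R)\le e$ for every $R\in\mathcal C$.

b) In any dimension, fix the shape $\bar f=f/p_1$ and suppose that its mode $\theta^*$ is interior to $S$. As $\beta^*\to\infty$, uniformly over $R\in\mathcal C$,
$$\beta(R)\to1,\qquad\mu_R\to\theta^*,\qquad \beta^*\bar f(\theta^*)\operatorname{vol}B(0,R)\to1.$$

*Proof:* See Appendix D. ■

With equal model priors, the odds are a Bayes factor. In case a), the typical reported value then stays in the lowest category of evidence on the scale of [14], however decisive the data are. In case b), decisive data produce a reported tie. The last limit in b) also identifies the constant in the error frequency asymptotically.

### E. Discussion

At a fixed iteration, $Z_k^t\to p_k$ as $N\to\infty$, in agreement with [2, Theorem 1]. The limits in $t$ and $N$ therefore do not commute. Our results concern long runs and large $\log N$, and they do not contradict the experiments in [2], which use at most ten iterations.

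Two remedies follow from the analysis. Let $D=\max_k\operatorname{diam}S_k$.

First, suppose all variances are kept above $2D^2/\log N$. Then Lemma 2(i) of Appendix A bounds $P(|Z_k^t-p_k|>\eta)$ by $C\eta^{-2}N^{-3/4}$ at every iteration.

Second, one may keep the sampler unchanged and report $t^{-1}\sum_{s\le t}Z_k^s$. For large $N$, Theorem 1 and (9) below show that all variances are eventually bounded away from zero. Since $E[Z_k^t|\mathcal F_t]=p_k$, the martingale strong law makes this average converge to $p_k$. The mass missing from typical iterations is carried by rare ones.

## IV. Example: A Gaussian Posterior

Let $f(\theta)\propto\exp(-|\theta|^2/2\sigma^2)$ on a compact convex set $S\supset B(0,A)$. Apart from truncation, this is a Gaussian posterior whose covariance is proportional to the initial kernel covariance.

*Proposition 1:* Assume A1. If $A$ is sufficiently large in terms of $d$, $\sigma$, and $\beta^*$, then $\mathcal C$ is a single point $R_c$, and
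$$1<\beta(R_c)\le\exp(R_c^2/2\sigma^2).$$
For $d=1,2,3$, we also have $\beta(R_c)\le2,3,4$, respectively.

In this case the long-run error frequency is $(R_c^2/2+o(1))/\log N$. The strict inequality shows that the jumps stop the shrinkage before the tie is reached.

*Proof:* We first take $R\le A/2$. Then $\mu_R=0$, and every ball of radius $R$ centered in $B(0,R)$ lies in $S$. For a unit vector $\omega$ and $0\le y\le1$, write
$$T_R(Ry\omega)=R\chi_R(y)\omega,\qquad G_R(y)=M(Ry\omega,R).$$
Here $\chi_R(y)$ is the mean of $x\cdot\omega$ under the density proportional to $e^{-R^2|x|^2/2\sigma^2}$ on $B(y\omega,1)$.

The marginal density of $z=x\cdot\omega$ is proportional to $e^{-R^2z^2/2\sigma^2}q(z-y)$, where $q$ is even and log-concave. This family has a monotone likelihood ratio in $y$. Hence $\chi_R$ is nondecreasing, and symmetry gives $0\le\chi_R(y)\le y$. As the convolution of a Gaussian with an even unimodal function, $G_R$ is strictly decreasing.

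Given $|x|=r$, the direction of $x$ is uniform on the cap where its cosine with $\omega$ is at least $(r^2+y^2-1)/(2ry)$. This threshold increases with $r$, because $y\le1$. Thus $E[x\cdot\omega\mid|x|=r]$ is nonnegative and nondecreasing in $r$. Increasing $R$ multiplies the density by a decreasing function of $r$, so $\chi_R(y)$ is nonincreasing in $R$. Also, $G_R(y)$ strictly increases with $R$, since the balls $B(Ry\omega,R)$ are nested.

For $R<R'\le A/2$, induction now gives $\chi_{R'}^j(y)\le\chi_R^j(y)$. It follows that $n^+_{R'}(R'y\omega)\le n^-_R(Ry\omega)$. Formula (5) becomes
$$\Lambda^\pm(R)=\frac{\int_0^1n_R^\pm(Ry\omega)\,y^{-2}dy}{R^2\int_0^1z^{d-1}e^{(1-z^2)R^2/2\sigma^2}dz},\tag{7}$$
and its denominator strictly increases with $R$. If both radii were critical, we would have $M_{R'}>M_R\ge p_2$ and $1\le\Lambda^+(R')<\Lambda^-(R)\le1$. So at most one radius up to $A/2$ is critical.

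Next take $R>A/2$, with $A$ large. If $|m|\le1+R/2$, then $B(m,R)\cap S$ contains $B(0,A/4-1)$. Hence $M(m,R)>p_2$ and $|T_Rm|\le1$. In particular, $|\mu_R|\le1$. If only $|m|\le1+R$, then $B(m,R)$ contains a unit ball lying in $B(0,3)$. Hence $|T_Rm|\le C(d,\sigma)\le1+R/2$. In (3) we therefore have $n_R^+\le\mathbf 1\{y>1/2\}$, and
$$\Lambda^+(R)\le CR^{d-2}e^{-(R-1)^2/2\sigma^2}<1.$$
Since $\mathcal C$ is nonempty, it is a single point $R_c\le A/2$.

If $M_{R_c}=p_2$, then $n^-\ge1$ for all $y>0$, and (7) gives $\Lambda^-=\infty$. So $M_{R_c}>p_2$. The condition $\Lambda^+(R_c)>0$ then forces $G_{R_c}(1)\le p_2$. Symmetrizing the integral gives $G_R(1)\ge e^{-R^2/2\sigma^2}M_R$, which proves the first upper bound. Finally, $B(R\omega,R)$ contains the sector of $B(0,R)$ within $60^\circ$ of $\omega$. This sector carries the fractions $1/2$, $1/3$, and $1/4$ of $M_R$ in dimensions 1, 2, and 3. ■

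For instance, let $d=1$ and $\beta^*=10$, with $A$ large. The inequalities $G_{R_c}(1)\le p_2<M_{R_c}$ give $0.1256<R_c/\sigma<0.1267$. For large $N$, true odds of ten to one are thus typically reported as less than 1.01 to one.

## V. Conclusion

We have shown that the shrinking rule of [2] prevents the model order estimate from settling on the MAP model. For bounded, compactly supported posteriors, the errors persist at frequency of order $1/\log N$. Under strong log-concavity, their frequency and the reported odds are determined by the critical radii of (5).

We have not proved that the critical radius is unique for every strongly log-concave posterior. That question, and the exact constant for multimodal posteriors, remain open.

## Appendix A: Proof of Theorem 1

Constants $C$ do not depend on $N$, $t$, or the state. The first lemma is a truncation argument of the kind used in [8], [9], and [11]. Its probabilities are conditional on the current state.

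*Lemma 2:* Assume A1 and $N\ge2$. Let model $k$ have center $m$ and variance $v\le1$, and put $R=\sqrt{2v\log N}$. For measurable $|h|\le1$, let $Z(h)=\sum_{i:k^i=k}w^ih(\theta^i)$. Fix $\eta>0$.

(i) For $0<r<R$,
$$P\Big(\Big|Z(h\mathbf 1_{B(m,r)})-\int_{B(m,r)}hf_k\Big|>\eta\Big)\le C\eta^{-2}N^{-(1-r^2/R^2)}.$$

(ii) For $r>R$, the probability that a particle of model $k$ falls outside $B(m,r)$ is at most $(1-R/r)^{-d_k/2}N^{1-r/R}$.

(iii) Uniformly over states and $h$, $P(|Z(h)-\int_{B(m,R)}hf_k|>\eta)\to0$ as $N\to\infty$.

*Proof:* In (i), the sum has the stated integral as its mean. Its independent summands are bounded by $b=Ce^{r^2/2v}/N=CN^{r^2/R^2-1}$. Its variance is therefore at most $bp_k$, and Chebyshev's inequality applies.

For (ii), use a union bound and $E e^{\lambda|\xi|^2}=(1-2\lambda)^{-d_k/2}$ for a standard normal vector $\xi$, with $2\lambda=R/r$.

For (iii), if $R\ge2D$, apply (i) with $r=D$. Otherwise, fix a small $\rho>0$. Apply (i) at $R-\rho$ if this is positive, and (ii) at $R+\rho$. Both bounds tend to zero uniformly. The remaining shell has expected weight at most $C\rho$. Use Markov's inequality and let $\rho\downarrow0$. If $d_k=0$, the variance is at most $C/N$ and no truncation is needed. ■

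Taking $r=D$ in (i) gives, for large $N$,
$$P(|Z_k^t-p_k|>\eta\mid\mathcal F_t)\le C\eta^{-2}N^{-1/2}\quad\text{if }v_k^t\ge1/2.\tag{8}$$
By (1) and induction, $\sum_k(1-v_k^t)\le1$. Hence
$$v_k^t\ge1-V_t\quad(k\ge2),\tag{9}$$
so (8) applies to all rivals whenever $V_t\le1/2$.

The next lemma is a standard stochastic approximation argument [15], with a delay.

*Lemma 3:* Fix $N$, an open interval $U$, an integer $\ell\ge0$, and $\kappa>0$. Put $P_t=P(I_{t+\ell}=1|\mathcal F_t)$. Suppose that $P_t\le V_t-\kappa$ on $\{V_t\in U\}$ for all large $t$. Then almost surely $V_t$ has no limit point in $U$. The same holds under the hypothesis $P_t\ge V_t+\kappa$.

*Proof:* Write $V_{t+1}-V_t=\gamma_t(P_t-V_t)+\zeta_t$, where
$$\zeta_t=\gamma_t(I_t-I_{t+\ell})+\gamma_t(I_{t+\ell}-P_t).$$
The first terms have a convergent sum, by summation by parts. The second terms split by residues modulo $\ell+1$ into martingale differences with summable variances. Hence $\sum\zeta_t$ converges almost surely.

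Under the first hypothesis, $V_t$ cannot remain in $U$ forever, because $\sum\gamma_t=\infty$. Since its increments vanish, it also upcrosses each nondegenerate compact subinterval of $U$ only finitely often. Suppose $x\in U$ were a limit point, and choose $h$ with $[x-2h,x+2h]\subset U$. The sequence would leave $U$ and return to $(x-h,x+h)$ infinitely often. It would then upcross $[x-2h,x-h]$ or $[x+h,x+2h]$ infinitely often, a contradiction. The other case is symmetric. ■

*Part a).* Choose $z>0$ such that $\{f_2>z\}$ has positive measure. Suppose $V_t\le1/2$. By (9), particle 1 belongs to model 2 and falls in this set with probability at least some $b>0$. In that event, $Z_2^t\ge z/N$.

Each weight of model 1 is at most $CV_t^{d/2}e^{|\xi_i|^2/2}/N$, with $\xi_i$ standard normal. Thus, for fixed $N$, $Z_1^t\to0$ in probability as $V_t\to0$, uniformly in the state. So there is $0<\kappa_N\le b/4$ such that the error probability is at least $b/2$ when $V_t<\kappa_N$. Apply Lemma 3 with $U=(-\infty,\kappa_N)$, and then (2).

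*Part b).* Suppose $R_t>r_++\varepsilon$, and put $r=r_++\varepsilon/2$. Then $\min_mM(m,r)>p_2$. If $V_t\le1/2$, Lemma 2(i) and (8) give
$$P(I_t=1|\mathcal F_t)\le CN^{-\delta}\tag{10}$$
for some $\delta>0$. This is at most $V_t/2$ for large $N$, since $V_t\ge r_+^2/(2\log N)$.

If $V_t>1/2$, then (8) applies to model 1. Lemma 2(iii) shows that each rival exceeds $p_2+\eta$ with probability $o(1)$. The error probability is again at most $V_t/2$ for large $N$.

If $R_t<r_--\varepsilon$, then Lemma 2(iii) and (8) show that the error probability is $1-o(1)$, whereas $V_t=o(1)$. Lemma 3 excludes limit points in both ranges, and (2) completes the proof.

*Part c).* Up to and including time $\tau$, all rivals have variance one and
$$V_t=\frac{\Gamma(1+c)\Gamma(t)}{\Gamma(t+c)}\sim\Gamma(1+c)t^{-c}.$$
For $t$ below the claimed lower bound on $\tau$, we have $R_t>r_++\varepsilon/2$ when $N$ is large. A bound of the form (10) therefore applies, and its sum over these $O((\log N)^{1/c})$ iterations tends to zero. At the integer part of the claimed upper bound, if no error has yet occurred, $R_t\to r_--\varepsilon$. An error then occurs with probability tending to one. ■

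## Appendix B: Proof of Theorem 2

Write $M_0=M(m_0,R_0)>0$ and $T_0=T_{R_0}m_0$. Set
$$\rho=V^{3/4},\qquad x_0=V^{1/3},\qquad\eta=V^{1/48}.$$
We split the particles of model 1 according to the shell
$$\mathcal A=\{\theta:R-\rho<|\theta-m|\le R+\rho\}.$$

*Step 1: Particles off the shell.* We have $N^{-\rho/R}=\exp(-RV^{-1/4}/2)$, which is smaller than every power of $V$. By Lemma 2(i) and (ii), the following hold outside an event of probability $o(V)$. No particle lies beyond the shell. The particles in $B(m,R-\rho)$ have total weight $M_0+o(1)$ and weighted sum $M_0T_0+o(1)$.

*Step 2: Particles in the shell.* Let $W_i=w^i$ if $k^i=1$ and $\theta^i\in\mathcal A$, and let $W_i=0$ otherwise. Put
$$u_i(r)=\frac{(2\pi V)^{d/2}}{a_{i1}}\exp\Big(\frac{r^2-R^2}{2V}\Big).$$
A particle at distance $r$ has weight $f(\theta)u_i(r)$, and $du_i/u_i=r\,dr/V$. For $\psi\ge0$ with $\psi(\cdot,0)=0$, polar coordinates give
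$$\sum_iE\psi(\theta^i,W_i)=\frac VN\sum_i\int\!\!\int_{u_i(R-\rho)}^{u_i(R+\rho)}\psi\big(m+r\omega,f(m+r\omega)u\big)\,r^{d-2}\frac{du}{u^2}\,d\omega.\tag{11}$$
Here $\omega$ ranges over the unit sphere, and $r$ is determined by $u=u_i(r)$. In particular,
$$\sum_iP(W_i>x)\le CV/x\qquad(x>0).\tag{12}$$

By independence, the probability that two of the $W_i$ exceed $x_0$ is $O(V^2/x_0^2)=o(V)$. The sum of the $W_i$ not exceeding $x_0$ has mean at most $C\rho$ and variance at most $Cx_0\rho$. It therefore exceeds $\eta$ with probability $O(x_0\rho/\eta^2)=O(V^{25/24})$.

*Step 3: Reduction to one particle.* For $\theta\in S$, define
$$\Psi(\theta,x)=\frac{M_0T_0+x\theta}{M_0+x},\qquad\psi=g\circ\Psi,$$
and let $\psi=0$ for $\theta\notin S$. By Steps 1 and 2, there is an event $G$ with $P(G^c)=o(V)$ on which one of two things happens. Either no $W_i$ exceeds $x_0$ and $m'=T_0+o(1)$, or exactly one does and $m'=\Psi(\theta^i,W_i)+o(1)$. These errors are uniform.

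Choose $x_1>0$ such that $g$ vanishes in a fixed neighborhood of all points $\Psi(\theta,x)$ with $x\le x_1$. Let $X=\#\{i:W_i>x_1\}$. On $G$, uniform continuity gives
$$\Big|g(m')-\sum_i\psi(\theta^i,W_i)\Big|\le o(1)X.$$
By (12), $EX=O(V)$ and
$$E[X\mathbf 1_{G^c}]\le P(G^c)+E[X(X-1)]=o(V).$$
Consequently, $Eg(m')=\sum_iE\psi(\theta^i,W_i)+o(V)$.

*Step 4: The limit.* In (11), the limits of the $u$-integral tend to $0$ and $\infty$, and $r\to R_0$, uniformly in $i$. The integrand is bounded by $Cu^{-2}\mathbf 1\{u>x_1/\|f\|_\infty\}$.

Put $\theta=m_0+R_0\omega$. If $\theta$ is interior to $S$, the integrand tends to $R_0^{d-2}\psi(\theta,f(\theta)u)u^{-2}$. If $\theta\notin S$, it tends to zero. If $\theta\in\partial S$, its upper limit is at most the former expression. Apply Fatou's lemma in both directions, and substitute $x=f(\theta)u$ and $y=x/(M_0+x)$. Since
$$\frac{du}{u^2}=\frac{f(\theta)}{M_0}\frac{dy}{y^2},\qquad R_0^{d-2}d\omega=\frac{\mathcal H(d\theta)}{R_0},$$
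the two resulting bounds are $\nu^\pm_{m_0,R_0}(g)$. ■

## Appendix C: Proofs of Lemma 1 and Theorem 3

*Proof of Lemma 1:* Differentiation gives $\nabla F_R(m)=2M(m,R)(T_Rm-m)$. Also,
$$F_R(T_Rm)\ge\int_{B(m,R)}(R^2-|\theta-T_Rm|^2)f=F_R(m)+M(m,R)|T_Rm-m|^2.\tag{13}$$
Thus a maximizer of $F_R$ on $S$ is a fixed point.

Both $-\log(R^2-|z|^2)$ and $-\log f$ are strongly convex on their domains. Hence, for some $\kappa>0$, the integrand of $F_R$ multiplied by $e^{\kappa|m|^2}$ is log-concave in $(\theta,m)$. Marginals of log-concave functions are log-concave [16], so $F_R$ is strictly log-concave where it is positive. The fixed point is therefore unique. Its continuity follows from compactness.

Fix $h>0$ and a compact range of $R$. For some $\kappa'>0$, the sets
$$\{m\in S:F_R(m)>F_R(\mu_R)-\kappa'\}$$
lie in $B(\mu_R,h)$. Outside these sets, the gain in (13) is bounded below by a positive constant. Every orbit therefore enters the corresponding set within a bounded number of steps and stays there. ■

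Now fix $R_0>0$, and abbreviate $T=T_{R_0}$, $\mu=\mu_{R_0}$, and $\nu^\pm=\nu^\pm_{\mu,R_0}$. We take limits along arbitrary sequences of states with
$$N\to\infty,\qquad t\ge N,\qquad R_t\to R_0.\tag{14}$$
Since $|V_{t+s}-V_t|\le sc/N$, we have $V_{t+s}/V_t\to1$ and $R_{t+s}\to R_0$ for each fixed $s$.

For every $h>0$, there is an integer $J(h)$ such that, for each fixed $s\ge J(h)$,
$$P(|m_{t+s}-\mu|>h\mid\mathcal F_t)=O(V_t).\tag{15}$$
Indeed, choose $J$ with $T^JS\subset B(\mu,h/2)$. By uniform continuity, there is $\eta>0$ such that any $J$ consecutive steps, each within $\eta$ of the step prescribed by $T$, end in $B(\mu,h)$. By (4), each of these steps fails with probability $O(V_t)$.

*Lemma 4:* Let $g\ge0$ be continuous on $S$ and vanish near $\mu$, and let $\kappa>0$. For every sufficiently large fixed $\ell$, all limit points of $E[g(m_{t+\ell})|\mathcal F_t]/V_t$ under (14) lie in
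$$\Big[\sum_{j\ge0}\nu^-(g\circ T^j)-\kappa,\ \sum_{j\ge0}\nu^+(g\circ T^j)+\kappa\Big].$$

*Proof:* Each $g_j=g\circ T^j$ vanishes near $\mu$. By Lemma 1, there is $J_0\ge1$ such that $g_j\equiv0$ for $j\ge J_0$. With $s_j=t+\ell-j-1$ and $\ell\ge J_0$, telescoping gives
$$g(m_{t+\ell})=\sum_{j<J_0}\big[g_j(m_{s_j+1})-g_j(Tm_{s_j})\big].\tag{16}$$
By Theorem 2, we can choose $h>0$ with the following property. Whenever $|m-\mu|\le h$, $|R-R_0|\le h$, and $N$ is large, we have $g_j(Tm)=0$ and
$$\nu^-(g_j)-\kappa/J_0\le Eg_j(m')/V\le\nu^+(g_j)+\kappa/J_0$$
for all $j<J_0$. Otherwise, a sequence of states would contradict that theorem.

Take $\ell\ge J_0+J(h)$, and condition the $j$th term of (16) on $\mathcal F_{s_j}$. On $\{|m_{s_j}-\mu|\le h\}$, the last display applies. The complementary event has probability $O(V_t)$ by (15). On it, the conditional expectation is $o(1)$ by (4) and uniform continuity, so its contribution is $o(V_t)$. Summing over $j$ proves the lemma. ■

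*Proof of Theorem 3a):* Suppose $R_0\notin\mathcal C$. There are three cases.

*Case 1: $\Lambda^+(R_0)<1$.* Then $M_{R_0}>p_2$. Choose a continuous $0\le g_\eta\le1$ that equals one where $M(\cdot,R_0)\le p_2+\eta$ and zero where $M(\cdot,R_0)\ge p_2+2\eta$. For small $\eta$, it vanishes near $\mu$. Apply Lemma 2(i) with a fixed $r$ slightly below $R_0$, together with (8). This gives
$$P(I_{t+\ell}=1|\mathcal F_{t+\ell})\le g_\eta(m_{t+\ell})+O(N^{-\delta})$$
for some $\delta>0$, and the last term is $o(V_t)$.

As $\eta\downarrow0$, dominated convergence gives $\sum_j\nu^+(g_\eta\circ T^j)\to\Lambda^+(R_0)$. Only finitely many $j$ contribute, and the integrands vanish in a common neighborhood of $\mu$. By Lemma 4, for suitable $\ell$ and $\kappa>0$,
$$\limsup P(I_{t+\ell}=1|\mathcal F_t)/V_t\le1-2\kappa.$$

*Case 2: $\Lambda^-(R_0)>1$ and $M_{R_0}\ge p_2$.* Now let $g_\eta$ equal one where $M(\cdot,R_0)\le p_2-2\eta$ and zero where $M(\cdot,R_0)\ge p_2-\eta$. Lemma 2(iii) and (8) give
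$$P(I_{t+\ell}=1|\mathcal F_{t+\ell})\ge(1-o(1))g_\eta(m_{t+\ell}).$$
By Fatou's lemma, $\liminf_{\eta\downarrow0}\sum_j\nu^-(g_\eta\circ T^j)\ge\Lambda^-(R_0)$. By Lemma 4, for suitable $\ell$ and $\kappa>0$,
$$\liminf P(I_{t+\ell}=1|\mathcal F_t)/V_t\ge1+2\kappa.$$

*Case 3: $M_{R_0}<p_2$.* By (15), Lemma 2(iii), and (8), the error probability at time $t+\ell$ tends to one for a sufficiently large fixed $\ell$. The conclusion of Case 2 follows.

These bounds hold along every sequence satisfying (14). Hence $R_0$ has a neighborhood on which, for all large $N$ and all $t\ge N$, the ratio is always at most $1-\kappa$ or always at least $1+\kappa$. By Lemma 3, this neighborhood almost surely contains no limit point of $R_t$.

Finitely many such neighborhoods cover the compact set
$$\{R\in[r_-/2,2r_+]:\operatorname{dist}(R,\mathcal C)\ge\varepsilon\}.$$
Theorem 1b) excludes limit points outside $[r_-/2,2r_+]$. Since $R_t$ has a limit point, $\mathcal C$ is nonempty. The assertion about $\bar I_t$ follows from (2).

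*Proof of Theorem 3b):* By Lemma 1, the argument for (15) is uniform over $R_t\in[r_-/2,2r_+]$. Combine it with Lemma 2(iii), (8), and the continuity of $M$ and $\mu_R$. We obtain a fixed $J$ such that, for large $N$, $t\ge N$, and $R_t$ in this interval, (6) fails at time $t+J$ with conditional probability at most $\varepsilon$ given $\mathcal F_t$. By Theorem 1b), $R_t$ eventually stays in the interval. The strong law for bounded martingale differences, applied to each residue class modulo $J+1$, completes the proof. ■

## Appendix D: Proof of Theorem 4

Let $R\in\mathcal C$. Since $\Lambda^-(R)<\infty$, we have $M_R\ge p_2$. Since $\Lambda^+(R)>0$, there are $m\in S\cap B(\mu_R,R)$ and $j\ge0$ such that $\tilde m=T_R^jm$ satisfies
$$M(\tilde m,R)\le p_2\le M_R.\tag{17}$$
If $M_R=p_2$, we simply take $m=\mu_R$.

*Part a).* By reflection, assume $m\ge\mu_R$. In one dimension $T_R$ is nondecreasing, because raising either endpoint of an interval cannot lower the conditional mean. Also, $T_Rx\le x$ for $x\ge\mu_R$, because $F_R'(x)\le0$ there. Hence $\tilde m\in[\mu_R,\mu_R+R]$, and $B(\tilde m,R)$ contains $[\mu_R,\mu_R+R]$.

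The restriction of $f$ to $B(\mu_R,R)$ is log-concave with mean $\mu_R$. Grünbaum's inequality states that a log-concave distribution on the line gives probability at least $1/e$ to each side of its mean [17]. Therefore $M(\tilde m,R)\ge M_R/e$, and (17) gives $\beta(R)\le e$.

*Part b).* Normalize $f$ to $\bar f$, so that the threshold $p_2$ becomes $1/\beta^*$. The function $R\mapsto\min_{x\in S}M(x,R)$ is positive and nondecreasing. Hence (17) forces $R\to0$, uniformly over $\mathcal C$.

Put $\lambda_R=\int(R^2-|z|^2)_+dz$. Uniformly over $x\in S$,
$$F_R(x)/\lambda_R\le\bar f(x)+o(1),$$
with equality up to $o(1)$ when $x\to\theta^*$. The mode is unique, so $F_R(\mu_R)\ge F_R(\theta^*)$ implies $\mu_R\to\theta^*$. Thus $m\to\theta^*$. Since $F_R(\tilde m)\ge F_R(m)$, we also have $\tilde m\to\theta^*$.

Both $M(\tilde m,R)$ and $M_R$ are consequently $(1+o(1))\bar f(\theta^*)\operatorname{vol}B(0,R)$. By (17), the threshold $1/\beta^*$ lies between them. This proves the remaining two limits. ■
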